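# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF MINIMUM DISPARITY ESTIMATORS FOR CONTINUOUS MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu and Lindsay (1994) smoothed the data and the model with one bounded kernel of fixed bandwidth. Under regularity conditions they showed that the minimum disparity estimating equations have consistent, asymptotically normal roots, whether or not the model is correct. A short proof of their theorem is given here. The integrand of the estimating equation is expanded once, to first order, jointly in the density estimate and the parameter. One dominated convergence argument controls the remainder, and both the existence and the limiting distribution of the roots follow. The proof uses only part of the original hypotheses: a residual adjustment function with bounded derivative, two dominated derivatives of the smoothed log density, the usual score identities, one square root integrability condition and a nonsingular derivative matrix.

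*Key words and phrases:* Disparity, residual adjustment function, smoothed model, estimating equations, asymptotic linearity.

## 1. Introduction and overview

The study of efficient and robust minimum distance estimation goes back to Beran (1977), who used the Hellinger distance. Simpson (1987) treated count data, and Lindsay (1994) developed the theory of general disparities in discrete models. Basu and Lindsay (1994) carried this theory to continuous models by smoothing the model along with the data. Their main result, Theorem 6.1, gives consistent and asymptotically normal roots of the estimating equations. Our purpose is to prove that theorem more simply.

The established proof, part of which Basu and Lindsay refer to Lindsay (1994), rests on three separate estimates. First, the estimating function is linearized at the target parameter, through an inequality for Hellinger residuals and a chain of moment lemmas. Secondly, the random Hessian is shown to converge. Thirdly, the third derivatives of the disparity are bounded in probability. The likelihood argument of Lehmann (1983) then combines the three. The same scheme is used for wider families of divergences by Ghosh and Basu (2017) and by Roy *et al.* (2026).

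The proof given here departs from this scheme in two respects:

- We center the residual adjustment function at $-1$ rather than at $0$. The integrand then vanishes where the density estimate does, and its parameter derivative is at most the density estimate times a fixed envelope. The expectation of such a bound is known exactly.
- We expand this integrand to first order in the density estimate and the parameter together. A single remainder then replaces all three estimates. No Hellinger residuals, second derivative of the residual adjustment function, random Hessian or third derivatives of the disparity are needed.

Several ingredients are borrowed. Proving convergence in mean at each point and then integrating against a square root envelope is the method of Simpson (1987) and Lindsay (1994). Basu and Lindsay ((1994), Subsection 7.3) subtract a constant from the residual adjustment function for computational purposes. The joint expansion is the classical delta method when there are finitely many cells, and the use of Lipschitz bounds in place of higher derivatives is familiar in M-estimation (van der Vaart (1998), Chapter 5). The normalization of our remainder comes from Huber (1967), and the use of Brouwer's theorem to produce a root from Aitchison and Silvey (1958).

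Among related results, Kuchibhotla and Basu (2015, 2017) give a general theory for unsmoothed models, and the later paper treats the minimizer itself rather than a root. Sreekumar *et al.* (2022) apply the functional delta method to the values of smoothed divergences. These are different theorems, and our comparison of proofs is with the scheme described above.

Section 2 sets up the estimating equation. Section 3 contains the whole proof, and uses no result from the disparity literature. Section 4 adds two complements, on local minima and on the Hellinger distance.

## 2. The minimum disparity estimating equation

Let $X_1,\ldots,X_n$ be independent with common distribution $S$. Let $M_\beta$, $\beta\in\Omega\subset\mathbb R^p$, be a model with densities $m_\beta$; it need not contain $S$. The bandwidth $h$ is fixed. The kernel $k(x;t,h)$ is jointly measurable and is a probability density in $x$. As in Section 6 of Basu and Lindsay (1994), it is bounded, say by $N$. Put

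$$f^*(x)=\frac1n\sum_{i=1}^n k(x;X_i,h),\qquad s^*(x)=\int k(x;t,h)\,dS(t),\qquad m^*_\beta(x)=\int k(x;t,h)\,dM_\beta(t).$$

Then $f^*$ and $s^*$ are at most $N$. Since $f^*(x)$ is a sample mean and $k^2\le Nk$,

$$E f^*(x)=s^*(x),\qquad nE[f^*(x)-s^*(x)]^2\le Ns^*(x). \tag{2.1}$$

We suppose that $\mathcal X=\{x:m^*_\beta(x)>0\}$ does not depend on $\beta$, and all integrals in $x$ are over $\mathcal X$. The symbol $\nabla$ denotes differentiation in $\beta$, and $\tilde u(x,\beta)=\nabla\ln m^*_\beta(x)$. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix.

A disparity is a measure $\rho=\int G(f^*/m^*_\beta-1)\,m^*_\beta\,dx$ with $G$ strictly convex. Its residual adjustment function (*RAF*) is $A(\delta)=(1+\delta)G'(\delta)-G(\delta)$, customarily centered and scaled so that $A(0)=0$ and $A'(0)=1$. The minimum disparity estimating equation is

$$\Psi_n(\beta):=\int A\left(\frac{f^*(x)}{m^*_\beta(x)}-1\right)\nabla m^*_\beta(x)\,dx=0. \tag{2.2}$$

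The target $\beta^s$ is an interior point of $\Omega$ which solves (2.2) with $s^*$ in place of $f^*$. As usual, a *consistent sequence of roots* is a sequence $\beta_n$ which tends to $\beta^s$ in probability and solves (2.2) with probability tending to one.

With $\delta^*_s=s^*/m^*_{\beta^s}-1$, define

$$J=\int\left[A'(\delta^*_s(x))\,\tilde u(x,\beta^s)\tilde u(x,\beta^s)^Ts^*(x)-A(\delta^*_s(x))\nabla^2m^*_{\beta^s}(x)\right]dx,$$

$$v(t)=\int k(x;t,h)A'(\delta^*_s(x))\,\tilde u(x,\beta^s)\,dx,\qquad V=\operatorname{Var}v(X_1),$$

$$Z_n=\frac1n\sum_{i=1}^n[v(X_i)-Ev(X_1)].$$

The matrices $J$ and $V$ are the $J^{*s}(\beta^s)$ and $V_s$ of Basu and Lindsay.

## 3. Asymptotic properties

We work under the following conditions, in which $\omega$ is an open ball centered at $\beta^s$. Lemma 3.3 will show that they follow from those of Basu and Lindsay.

(C1) $A$ is differentiable on $[-1,\infty)$, with $|A'|\le L<\infty$.

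(C2) For almost every $x$, $m^*_\beta(x)$ is twice continuously differentiable on $\omega$. Also $\int\nabla m^*_\beta\,dx=0$ on $\omega$, and $\int\nabla^2m^*_{\beta^s}\,dx=0$.

(C3) On $\omega$ we have $|\tilde u|+2|\tilde u|^2+|\nabla\tilde u|\le H(x)$, where $H$ is finite and $\int Hs^*dx<\infty$.

(C4) $\int s^{*1/2}(x)\,|\tilde u(x,\beta^s)|\,dx<\infty$.

We make two normalizations in the proofs. We translate the parameter so that $\beta^s=0$. We also subtract a constant from $A$ so that $A(-1)=0$; by (C2) this changes none of $\Psi_n$, $J$ and $v$.

Write the integrand of (2.2) as $\psi_x(f^*(x),\beta)$, where

$$\psi_x(y,\beta)=A\left(\frac{y}{m^*_\beta(x)}-1\right)\nabla m^*_\beta(x),\qquad y\ge0,\quad\beta\in\omega.$$

The argument $x$ of $f^*$, $s^*$ and $H$ will often be omitted.

LEMMA 3.1. *Under* (C1)–(C3), *for almost every $x$ the function $\psi_x$ is jointly differentiable in $(y,\beta)$, and*

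$$|\partial_y\psi_x(y,\beta)|\le L|\tilde u(x,\beta)|,\qquad |\psi_x(y,\beta)|+|\nabla\psi_x(y,\beta)|\le LyH(x). \tag{3.1}$$

PROOF. Put $\delta=y/m^*_\beta-1$, so that $\psi_x=A(\delta)m^*_\beta\tilde u$. The chain rule gives joint differentiability, with

$$\partial_y\psi_x=A'(\delta)\tilde u,\qquad \nabla\psi_x=A(\delta)m^*_\beta\,(\nabla\tilde u+\tilde u\tilde u^T)-A'(\delta)\,y\,\tilde u\tilde u^T. \tag{3.2}$$

Since $A(-1)=0$, we have $|A(\delta)|m^*_\beta\le L(1+\delta)m^*_\beta=Ly$. The bounds follow. □

As $E\int f^*H\,dx=\int s^*H\,dx<\infty$, the lemma shows that $\Psi_n$ is almost surely finite and continuous on $\omega$. The Cauchy–Schwarz inequality gives $E|v(X_1)|^2\le L^2\int s^*H\,dx$. Hence $V$ is finite, and by the central limit theorem

$$n^{1/2}Z_n\to N(0,V)\quad\text{in distribution}. \tag{3.3}$$

The next lemma is the only approximation we need.

LEMMA 3.2. *Assume* (C1)–(C4), *and let $r_n\to0$ be positive constants. Then*

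$$\eta_n:=\sup_{|\beta|\le r_n}\frac{|\Psi_n(\beta)-Z_n+J\beta|}{n^{-1/2}+|\beta|}\to0\quad\textit{in probability}.$$

PROOF. Consider the first order remainder of $\psi_x$ at $(s^*,0)$,

$$R_x(y,\beta)=\psi_x(y,\beta)-\psi_x(s^*,0)-\partial_y\psi_x(s^*,0)(y-s^*)-\nabla\psi_x(s^*,0)\beta .$$

Set $y=f^*(x)$ and integrate in $x$. By the definition of $\beta^s$ and (3.2), the three subtracted terms integrate to $0$, $Z_n$ and $-J\beta$. Therefore

$$\eta_n\le\int W_n(x)\,dx,\qquad\text{where}\quad W_n(x)=\sup_{|\beta|\le r_n}\frac{|R_x(f^*,\beta)|}{n^{-1/2}+|\beta|}.$$

Both suprema are measurable, by continuity in $\beta$.

Fix $x$ and let $D_n=n^{1/2}|f^*-s^*|$, so that $ED_n^2\le Ns^*$ by (2.1). Differentiability says that $R_x(y,\beta)=o(|y-s^*|+|\beta|)$. So for each $\epsilon>0$ we have $W_n(x)\le\epsilon(D_n+1)$ with probability tending to one. Since $D_n=O_p(1)$, it follows that $W_n(x)\to0$ in probability.

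Next apply (3.1) along the segment from $(s^*,0)$ to $(y,0)$, along the segment from $(y,0)$ to $(y,\beta)$, and to the two linear terms of $R_x$. This gives

$$|R_x(y,\beta)|\le2L|\tilde u(x,0)|\,|y-s^*|+L(y+s^*)H|\beta|,$$

and so

$$W_n(x)\le2L|\tilde u(x,0)|D_n+L(f^*+s^*)H. \tag{3.4}$$

For fixed $x$ the right side has a second moment bounded in $n$. Thus $W_n(x)$ is uniformly integrable, and $EW_n(x)\to0$. Taking expectations in (3.4) also gives

$$EW_n(x)\le2L(Ns^*)^{1/2}|\tilde u(x,0)|+2Ls^*H,$$

which is integrable by (C3) and (C4). By dominated convergence, $E\eta_n\le\int EW_n(x)\,dx\to0$. □

We now recall the hypotheses of the original theorem.

DEFINITION. The *RAF* is *regular* if it is twice differentiable, with $A'(\delta)$ and $(1+\delta)A''(\delta)$ bounded on $[-1,\infty)$.

DEFINITION. Let subscripts on $\tilde u$ indicate partial derivatives of $\ln m^*_\beta$. The model is *smooth* if two requirements hold on a neighborhood $\omega$ of $\beta^s$.

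(i) The family $m^*_\beta$ satisfies the conditions of Lehmann ((1983), pp. 409, 429). These include common support, the existence of third partial derivatives in $\beta$, finite information, and the identities $\int\tilde u\,m^*_\beta\,dx=0$ and $\int(\nabla\tilde u+\tilde u\tilde u^T)m^*_\beta\,dx=0$.

(ii) The quantities $|\tilde u_{jkl}|$, $|\tilde u_{jk}\tilde u_l|$ and $|\tilde u_j\tilde u_k\tilde u_l|$ are bounded by functions $M_{jkl}(x)$, $M_{jk,l}(x)$ and $M_{j,k,l}(x)$, integrable against each $m^*_\beta$.

The true density $s$ is *compatible* with the model if it is positive on the support of the model, the functions in (ii) are integrable against $s^*$, and at $\beta^s$ the functions $|\tilde u_j|$, $|\tilde u_j\tilde u_k|$ and $|\tilde u_{jk}|$ are integrable against $s^{*1/2}$.

LEMMA 3.3. *If the RAF is regular, the model is smooth and $s$ is compatible with it, then* (C1)–(C4) *hold.*

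PROOF. Conditions (C1) and (C4) are among the hypotheses. Take $\omega$ to be a ball of radius at most one. The bounds on $\tilde u_{jkl}$ make each $\tilde u_{jk}$ continuous in $\beta$, so (i) gives (C2). On $\omega$ we have

$$\max(|\tilde u_j|,\tilde u_j^2)\le1+M_{j,j,j},\qquad|\tilde u_{jk}(x,\beta)|\le|\tilde u_{jk}(x,\beta^s)|+\sum_lM_{jkl}(x).$$

Both right sides are integrable against $s^*$, by compatibility and the inequality $s^*\le N^{1/2}s^{*1/2}$. This gives (C3). □

The following result therefore contains Theorem 6.1 of Basu and Lindsay (1994), in which $J$ is assumed positive definite.

THEOREM 3.1. *In the setting of Section 2, suppose that the RAF is regular, the model is smooth and $s$ is compatible with it, or more generally that* (C1)–(C4) *hold. Let $J$ be nonsingular. Then* (2.2) *has a consistent sequence of roots. Every such sequence satisfies*

$$n^{1/2}(\beta_n-\beta^s)=J^{-1}n^{1/2}Z_n+o_p(1), \tag{3.5}$$

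*and hence $n^{1/2}(\beta_n-\beta^s)$ converges in distribution to $N(0,J^{-1}VJ^{-1})$.*

PROOF. The roots of (2.2) in $\omega$ are the fixed points of the continuous map $T_n(\beta)=\beta+J^{-1}\Psi_n(\beta)$. By Lemma 3.2,

$$|T_n(\beta)-J^{-1}Z_n|\le|J^{-1}|\,\eta_n\,(n^{-1/2}+|\beta|)\qquad\text{for }|\beta|\le r_n. \tag{3.6}$$

Take $r_n=n^{-1/4}$. By (3.3) and (3.6), $\sup_{|\beta|\le r_n}|T_n(\beta)|=o_p(r_n)$. So with probability tending to one, $T_n$ maps the ball $|\beta|\le r_n$ into itself. By Brouwer's theorem, a continuous map of a closed ball into itself has a fixed point. A minimizer of $|\Psi_n|$ over the ball thus provides a consistent sequence of roots. (A function measurable in the sample and continuous on a compact parameter set has a measurable minimizer; see Jennrich (1969), Lemma 2.)

Now let $\beta_n$ be any consistent sequence of roots, and choose $r_n\to0$ so slowly that $P(|\beta_n|>r_n)\to0$. With probability tending to one, (3.6) gives

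$$|n^{1/2}\beta_n-J^{-1}n^{1/2}Z_n|\le|J^{-1}|\,\eta_n\,(1+|n^{1/2}\beta_n|).$$

When $|J^{-1}|\eta_n\le1/2$, this implies $|n^{1/2}\beta_n|\le1+2|J^{-1}n^{1/2}Z_n|=O_p(1)$. The right side of the display is therefore $o_p(1)$, which is (3.5). The limiting distribution follows from (3.3) and the symmetry of $J$. □

Efficiency follows by the computation of Basu and Lindsay. Let $u=\nabla\ln m_\beta$ and $I(\beta)=E_\beta[uu^T]$. The kernel is *transparent* if $\int\tilde u(x,\beta)k(x;t,h)\,dx=Cu(t,\beta)$ for a nonsingular matrix $C=C(\beta)$.

COROLLARY 3.1. *In addition to the conditions of Theorem* 3.1, *suppose that $S=M_{\beta^s}$, $A'(0)=1$ and the kernel is transparent. Suppose also that the integral defining $m^*_\beta$ can be differentiated under the integral sign at $\beta^s$. Then the limiting variance is $[I(\beta^s)]^{-1}$.*

PROOF. Here $\delta^*_s=0$, so $v=Cu$ has mean zero and $V=CIC^T$. By (C2) and Fubini's theorem, $J=\int\tilde u\,(\nabla m^*_{\beta^s})^Tdx=E[vu^T]=CI$. By symmetry $J=IC^T$ as well, so $J^{-1}VJ^{-1}=I^{-1}$. □

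## 4. Some further issues

Nothing in this section is needed for Theorem 3.1. We keep the normalizations $\beta^s=0$ and $A(-1)=0$.

### 4.1 *The root as a local minimum*

When $J$ is positive definite, as in the original theorem, Brouwer's theorem can be replaced by elementary calculus. Put

$$\rho_n(\beta)=-\int\int_{m^*_0(x)}^{m^*_\beta(x)}A(f^*(x)/z-1)\,dz\,dx.$$

Up to an additive constant and a positive factor, this is the disparity whenever the latter is finite. The bound on $\psi_x$ in (3.1) permits differentiation under the integral sign, so $\nabla\rho_n=-\Psi_n$.

PROPOSITION 4.1. *Assume* (C1)–(C4), *and let $J$ be positive definite. If $\beta_n$ is a measurable minimizer of $\rho_n$ over $|\beta|\le n^{-1/4}$, then with probability tending to one it is interior to this ball, and hence is a root of* (2.2).

PROOF. Moving from $\beta_n$ toward $0$ cannot decrease $\rho_n$, so $\beta_n^T\Psi_n(\beta_n)\ge0$. If $c>0$ is the least eigenvalue of $J$, Lemma 3.2 gives

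$$c|\beta_n|^2\le\beta_n^TJ\beta_n\le|\beta_n|\left\{|Z_n|+\eta_n(n^{-1/2}+|\beta_n|)\right\}.$$

Thus $|\beta_n|=O_p(n^{-1/2})=o_p(n^{-1/4})$. □

### 4.2 *The Hellinger distance*

The Hellinger *RAF*, which is $2(1+\delta)^{1/2}$ in our centering, has an unbounded derivative near $-1$. It is therefore not regular, and it lies outside the original theorem. The same proof covers it after one change of bound. Write $q_\beta=m_\beta^{*1/2}$.

PROPOSITION 4.2. *For the Hellinger RAF, suppose that* (C2) *holds, $s^*>0$ on $\mathcal X$, the function $K=\sup_{\beta\in\omega}(|\nabla q_\beta|+|\nabla^2q_\beta|)$ is integrable and $J$ is nonsingular. Then the conclusions of Theorem* 3.1 *hold.*

PROOF. Now $\psi_x(y,\beta)=4y^{1/2}\nabla q_\beta(x)$, which is differentiable at $(s^*,0)$. For $y\le N$ it is bounded by $4N^{1/2}K$, so $\Psi_n$ is continuous. Minkowski's integral inequality and $Ek^2(x;X_1,h)\le Ns^*(x)$ give $(E|v(X_1)|^2)^{1/2}\le2N^{1/2}\int K\,dx$, so (3.3) holds. Since $|y^{1/2}-s^{*1/2}|\le|y-s^*|/s^{*1/2}$, we may replace (3.4) by

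$$W_n(x)\le6KD_n/s^{*1/2}+8N^{1/2}K.$$

Hence $(EW_n^2(x))^{1/2}\le14N^{1/2}K(x)$. This supplies both the uniform integrability and the domination in Lemma 3.2, and the rest of the argument is unchanged. □

In the normal model with a normal kernel, the first three conditions hold for every $S$ when $\omega$ is small, since $K$ is then bounded by a polynomial times a normal density.

## References

Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints, *Ann. Math. Statist.*, **29**, 813–828.

Basu, A. and Lindsay, B. G. (1994). Minimum disparity estimation for continuous models: efficiency, distributions and robustness, *Ann. Inst. Statist. Math.*, **46**, 683–705.

Beran, R. J. (1977). Minimum Hellinger distance estimates for parametric models, *Ann. Statist.*, **5**, 445–463.

Ghosh, A. and Basu, A. (2017). The minimum S-divergence estimator under continuous models: the Basu–Lindsay approach, *Statist. Papers*, **58**, 341–372 (arXiv:1408.1239).

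Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions, *Proc. Fifth Berkeley Symp. on Math. Statist. Prob.*, **1**, 221–233.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators, *Ann. Math. Statist.*, **40**, 633–643.

Kuchibhotla, A. K. and Basu, A. (2015). A general set up for minimum disparity estimation, *Statist. Probab. Lett.*, **96**, 68–74.

Kuchibhotla, A. K. and Basu, A. (2017). On the asymptotics of minimum disparity estimation, *Test*, **26**, 481–502.

Lehmann, E. L. (1983). *Theory of Point Estimation*, Wiley, New York.

Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods, *Ann. Statist.*, **22**, 1081–1114.

Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators, arXiv:2607.04343.

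Simpson, D. G. (1987). Minimum Hellinger distance estimation for the analysis of count data, *J. Amer. Statist. Assoc.*, **82**, 802–807.

Sreekumar, S., Goldfeld, Z. and Kato, K. (2022). Limit distribution theory for $f$-divergences, arXiv:2211.11184.

van der Vaart, A. W. (1998). *Asymptotic Statistics*, Cambridge University Press, Cambridge.
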